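# Preference Learning with Imprecise Response Time: Sharp Thresholds and Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the EZ diffusion model, response times reduce the cost of learning a reward of magnitude $S$ from exponential to polynomial in $S$, provided the non-decision time is known. We ask how well it has to be known. We let each recorded time carry an unknown, query-dependent error in a window of width $\Delta$, and study the minimax number of samples per parameter at a fixed accuracy. For $\Delta=K/S^2$, this cost is of order $S^{k+1}$ when $K$ lies between consecutive thresholds $K_k<K_{k+1}$. The thresholds solve a moment problem and satisfy $K_k\sim4k$. For $S^{-2}\ll\Delta\ll S^{-1}$, the logarithm of the cost is asymptotic to $\frac14S^2\Delta\log\frac1{S\Delta}$. Learning is therefore polynomial exactly when $\Delta=O(S^{-2})$. For $\Delta=c/S$, response times keep an exponential advantage over choices if $c<2$ and lose it if $c\ge4$.

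## 1 Introduction

A binary comparison says little about a strong preference, because the same option almost always wins. The time taken to answer says much more. Li et al. [LZR+24] used this signal in linear bandits. Sawarni, Sarmasarkar and Syrgkanis [SSS25] built a Neyman-orthogonal loss for general reward classes, and showed that it replaces the exponential dependence on the reward magnitude $S$ by a polynomial one.

The learner, however, records decision time plus the time spent reading the query. As [SSS25] point out, this non-decision time can depend on the text, so any correction for it will leave an error that varies between queries. *How large can that error be before the polynomial guarantee is lost, for every possible estimator?*

There are three natural guesses. At reward $S$, the decision time has mean about $S^{-1}$ and standard deviation about $S^{-3/2}$, and a unit change in reward moves its mean by about $S^{-2}$. The last scale is the right one, but crossing it does not end polynomial learning at once. When the mean stops being informative, the learner can use the variance, then the third moment, and so on. Each step costs one factor of $S$.

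**Our Contributions:**

- For errors of width $K/S^2$, we find the *exact polynomial degree* of the sample cost, outside a discrete set of thresholds. Every positive integer occurs as a degree (Theorem 1).
- We find the *sharp exponent* throughout the range between polynomial and exponential cost (Theorem 2).
- We construct a score whose mean is *exactly zero under every bounded delay*. It retains an exponential advantage over choices for errors as large as the mean decision time. We also show that a polynomial asymptotic variance is impossible for any $\Delta>0$ (Theorem 3).
- We turn these rates into finite-sample guarantees for general reward classes, with a matching lower bound (Theorem 4).

**Other Related Work** Echenique, Fallah and Jordan [EFJ25] give finite-sample bounds for exactly observed decision times. Echenique et al. [EFHJ26] handle a deterministic non-decision time with heterogeneous annotators and leave the random case open. In psychology, non-decision time is usually given a parametric law [RT02] or a law shared across conditions [VT16]. We assume neither.

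Our methods have several sources. Hellinger moduli as measures of difficulty go back to [DL91], and estimation by pairwise tests to Le Cam and Birgé [LC86, Bir06]. Moment matching and Gauss quadrature are standard for Gaussian mixtures [WY20], and [KG24] study a related problem with unknown mean shifts. Our polynomial scores are relatives of higher-order orthogonal scores [MSZ18, BJW24, JMS25]. The delay-immune score resembles a null control for the heat equation [FR71]. To our knowledge, no earlier work gives minimax rates in terms of the timing error and the reward magnitude.

## 2 Notations and Preliminaries

**Preference-Learning Setup** Queries $X_1,\dots,X_n$ are i.i.d. pairs of alternatives. The true reward difference $r_o(X)$ lies in $[-S,S]$, where $S\ge2$. We observe the choice $Y\in\{\pm1\}$ and the recorded time
$$\widetilde T=T+D,\qquad D\in[0,\Delta].$$
Given $X$, the delay $D$ is independent of the choice and of the decision time $T$. Its conditional law is unknown and otherwise arbitrary. For example, $D$ may be a deterministic function of $X$. Errors in $[-\Delta/2,\Delta/2]$ reduce to this model by a shift.

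**EZ diffusion model** A Brownian motion with drift $r$ starts at $0$ and runs until it reaches $\pm1$. By Girsanov's theorem, the exit side and exit time have density $\frac12e^{ry-r^2t/2}f_0(t)$, where $f_0$ is the driftless exit density. In particular, they are independent. Writing $T_r$ for the exit time, we have $\mathbb ET_r=\tanh(r)/r$ and the classical formula [BPY01]
$$L_r(s):=\mathbb Ee^{-sT_r}=\frac{\cosh r}{\cosh\sqrt{r^2+2s}}=\prod_{j\ge1}\Big(1+\frac{s}{\lambda_j(r)}\Big)^{-1},\tag{1}$$
where $\lambda_j(r)=r^2/2+\omega_j$ and $\omega_j=\pi^2(2j-1)^2/8$. Thus $T_r$ is a sum of independent exponentials with rates $\lambda_j(r)$.

**Additional Notations** We write $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The law of $(Y,\widetilde T)$ under drift $r$ and delay law $G$ is $P_{r,G}$. The target accuracy is $\varepsilon\in(0,1]$. Positive constants $c,C$ may change from line to line.

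**Preference-Only Learning** A choice has Fisher information $\operatorname{sech}^2r$. The square-root probability vector moves along a quarter circle at speed $\frac12\operatorname{sech}r$. Hence the Hellinger distance $h_Y$ between the choice laws at $r<r'$ satisfies
$$\tfrac14\int_r^{r'}\operatorname{sech}x\,dx\le h_Y\le\tfrac12\int_r^{r'}\operatorname{sech}x\,dx.\tag{2}$$
Choices alone therefore need order $\varepsilon^{-2}e^{2S}$ samples.

## 3 Incorporating Timing Error

Consider first the orthogonal loss of [SSS25], with nuisances $t$ and $\mathfrak r$:
$$\mathbb E\big[(Y-(\widetilde T-t(X))\mathfrak r(X)-r(X)t(X))^2\big].$$
Let $t_o=\mathbb E[T\mid X]$ and suppose that $D$ is a constant $\tau$. Fitting $t$ to the recorded times gives $t=t_o+\tau$. For every $\mathfrak r$, the pointwise minimizer is then $r_o/(1+\tau/t_o)$. At large rewards and small $\tau$, its bias has magnitude about $r_o^2\tau$. This is first order in $\tau$, although [SSS25] describe the sensitivity as second order: an error in non-decision time shifts the data as well as the nuisance.

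### 3.1 A weaker preference is a stronger preference plus a delay

Let $Z_\gamma$ be the sum of a Poisson$(\gamma)$ number of independent $\chi_1^2$ variables. Its $j$th cumulant is $\gamma(2j-1)!!$.

**Lemma 1.** *For $0<r<r'=r+\gamma$ there is a variable $Z=Z_{r,r'}\ge0$, independent of $T_{r'}$, such that*
$$r^2T_r\overset d=r^2T_{r'}+Z.$$

1. *If $r<r''<r'$, then $Z_{r,r'}$ is distributed as $Z_{r,r''}$ plus an independent nonnegative variable.*
2. *If $r\to\infty$ and $\gamma\to\gamma_0<\infty$, every moment of $Z$ converges to that of $Z_{\gamma_0}$.*
3. *Fix $0<a<\frac12<b$. For $r\ge\gamma$, we have $\mathbb P(Z>0)\le C\gamma$ and $\mathbb Ee^{aZ}\le e^{C_a\gamma}$. For fixed $\gamma$ and all large $r$, the law of $Z$ dominates the measure $c_{b,\gamma}e^{-bu}du$ on $(0,\infty)$. The same bounds hold for $Z_\gamma$.*

*Proof.* For $\lambda\le\lambda'$,
$$\frac{1+s/\lambda'}{1+s/\lambda}=\frac\lambda{\lambda'}+\Big(1-\frac\lambda{\lambda'}\Big)\frac{\lambda}{\lambda+s}.\tag{3}$$
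So an exponential of rate $\lambda$ is one of rate $\lambda'$ plus an independent nonnegative variable. Applying this to each factor in (1) gives the decomposition and part 1.

Put $\Theta(t)=\sum_je^{-\omega_jt}$ and $\alpha=(r'^2-r^2)/(2r^2)$. An exponential of rate $\lambda$ has Lévy density $e^{-\lambda t}/t$, so $Z$ has Lévy density
$$\nu(u)=e^{-u/2}\,\frac{1-e^{-\alpha u}}u\,\Theta(u/r^2).$$
Comparing $\Theta$ with an integral gives $\Theta(t)\sim(2\pi t)^{-1/2}$ as $t\to0$, and
$$(4\pi t)^{-1/2}e^{-\pi^2t/4}\le\tfrac12\int_1^\infty e^{-\pi^2x^2t/8}dx\le\Theta(t)\le t^{-1/2}.$$
For $r\ge\gamma$ we have $\gamma\le\alpha r\le2\gamma$, and hence
$$\gamma(4\pi u)^{-1/2}e^{-(1/2+\alpha+\pi^2/(4r^2))u}\le\nu(u)\le2\gamma u^{-1/2}e^{-u/2}.$$
In the limit of part 2, $\nu(u)\to\gamma_0(2\pi u)^{-1/2}e^{-u/2}$. The cumulants $\int u^j\nu$ converge by dominated convergence.

Finally, $Z$ is compound Poisson. Thus $\mathbb P(Z>0)\le\int\nu$, $\log\mathbb Ee^{aZ}=\int(e^{au}-1)\nu$, and the law of $Z$ dominates its one-jump part $e^{-\int\nu}\nu(u)du$. This gives part 3. ∎

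If delays were unrestricted, adding $Z/r^2$ to the faster time would make the two time distributions identical. The question is how well a bounded variable can imitate $Z$.

### 3.2 The sample cost

Define $N=N(S,\Delta,\varepsilon)$ by
$$\frac1N=\inf\big\{h^2(P_{r,G},P_{r',G'}):\ r,r'\in[-S,S],\ |r-r'|\ge\varepsilon,\ G,G'\text{ on }[0,\Delta]\big\}.$$
It is nondecreasing in $\Delta$. Section 5 shows that $N$ is, up to constants, the minimax number of samples per unit of log-cardinality of the reward class. The following procedure attains it.

> **Meta-Algorithm 1: Estimate Reward Model via Robust Tests**
>
> **Input:** the data, $\Delta$, $\varepsilon$, and a finite class $\mathcal R$.
>
> 1. For each pair of candidates, run the minimax test between them, conditionally on the queries and allowing every delay law on $[0,\Delta]$.
> 2. Let $d_n(r,r')$ be the fraction of observed queries on which $|r-r'|\ge\varepsilon$. Output a minimizer $\hat r$ of $\operatorname{crit}(r)=\max\{d_n(r,r'):r'\text{ beats }r\}$, where $\max\emptyset=0$.

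## 4 Asymptotic Rates for Large Rewards

Set $K_0=0$. For $k\ge1$, let $K_k$ be the least $K$ for which there are $\gamma\ge\varepsilon$ and variables $W,W'\in[0,K]$, with $W$ independent of $Z_\gamma$, such that
$$\mathbb E(Z_\gamma+W)^j=\mathbb E(W')^j,\qquad j=1,\dots,k.\tag{4}$$

**Theorem 1 (Polynomial regime).** *Fix $\varepsilon$. The thresholds are finite and strictly increasing, with $K_1=\varepsilon$, $K_2=2\sqrt{3\varepsilon}$ and $K_k/k\to4$. If $K_k<K<K_{k+1}$, or if $K=k=0$, then*
$$N(S,K/S^2,\varepsilon)\asymp S^{k+1}\qquad(S\to\infty),$$
*with constants depending only on $K$ and $\varepsilon$.*

Below $K_1$, the cost has the same order as with exact timing. Above $K_1$, a delay can cancel the change in mean, and above $K_2$ it can also cancel the change in variance.

**Theorem 2 (Intermediate regime).** *Fix $\varepsilon$. If $S^2\Delta\to\infty$ and $S\Delta\to0$, then*
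$$\log N=(1+o(1))\,\frac{S^2\Delta}4\,\log\frac1{S\Delta}.$$

For example, an error as wide as one standard deviation of the decision time, $\Delta=S^{-3/2}$, gives $\log N\sim\frac18\sqrt S\log S$.

**Theorem 3 (Exponential regime).**

1. *For all $\Delta\le1$ and $\varepsilon\in(0,1]$, with a universal constant $C$,*
$$N\le C\varepsilon^{-2}\min\{e^{2S},\ S^6e^{S+S^2\Delta/2}\}.$$
2. *For fixed $\varepsilon$ and $\Delta=c/S$, we have $\log N\ge(\min\{c/2,2\}-o(1))S$.*
3. *There are universal $c_0,S_0>0$ such that, for every $S\ge S_0$ and every $\Delta>0$,*
$$\liminf_{\varepsilon\to0}\varepsilon^2N\ge e^{c_0S}.$$

Parts 1 and 2 place the loss of the exponential advantage between $\Delta=2/S$ and $\Delta=4/S$. Part 3 concerns the usual limit, in which $S$ is fixed and $n\to\infty$. By Le Cam's two-point bound, the worst-case mean squared error for a single reward is then at least a constant times $e^{c_0S}/n$. So no estimator keeps the polynomial asymptotic variance of [SSS25] uniformly over a delay window of positive width.

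The proofs are in Appendices A and B.

## 5 Finite Sample Guarantees for General Reward Functions

Let $\operatorname{err}_\varepsilon(\hat r)=\mathbb P_X(|\hat r(X)-r_o(X)|\ge\varepsilon)$.

**Theorem 4.** *Let $\mathcal R$ consist of $M$ functions bounded by $S$, with $r_o\in\mathcal R$. For every query distribution and delay law, Meta-Algorithm 1 satisfies, with probability at least $1-\delta$,*
$$\operatorname{err}_\varepsilon(\hat r)\le\frac{16N\log(2M/\delta)}n.$$
*Conversely, for every $d$ and $n$ there are a query distribution and a class of $2^d$ linear rewards, bounded by $S$, on which every learner with values in the class has worst-case expected error at least $c\min\{1,dN/n\}$. Here $c$ is universal, and the bound holds even if the delay is a deterministic function of the query.*

For learners with arbitrary output, the lower bound holds for $\operatorname{err}_{\varepsilon/2}$.

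**Corollary 1 (Infinite classes).** *Run Meta-Algorithm 1 on a sup-norm $\eta$-net of $\mathcal R$ of size $M$, where $\eta=\delta/\sqrt n$. With probability at least $1-2\delta$, the same upper bound holds for $\operatorname{err}_{\varepsilon+\eta}$. For $d$-dimensional linear rewards, one can take $\log M\le d\log(3S/\eta)$.*

The proofs are in Appendix C.

## 6 Conclusion and future work

At fixed accuracy, response times make reward learning polynomial exactly when the timing error is $O(S^{-2})$. In the long run, each further $4/S^2$ of error costs one more power of $S$. Several questions remain.

**Critical values:** We do not determine the degree at $K=K_k$, or the exact exponent at $\Delta=c/S$ for $c<4$.

**Practical losses:** Meta-Algorithm 1 is not computationally efficient. The explicit scores in the appendix may lead to trainable losses with the same rates.

**Dependent errors:** Rounding, and delays that react to the decision time, are outside our model.

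## A Moment Comparisons

Fix drifts $0<r<r'$ and delays $D\sim G$, $D'\sim G'$. Write $h=h(P_{r,G},P_{r',G'})$, $W=r^2D$, $W'=r^2D'$ and $Z=Z_{r,r'}$. After scaling by $r^2$, the two recorded times are distributed as
$$r^2T_{r'}+(Z+W)\qquad\text{and}\qquad r^2T_{r'}+W',$$
with independent summands. For a polynomial $p$, let $\|p\|=\sum_j|p^{(j)}(0)|$.

### A.1 Detecting a moment mismatch

**Lemma 2.** *Let $1\le r<r'\le S$, let $W,W'\in[0,K]$, and let $1\le\ell\le S$. For every nonzero polynomial $p$ of degree at most $\ell$,*
$$h^2\ge\min\Big\{\frac cS,\ e^{-C(\ell+K)}\Big(\frac\ell S\Big)^\ell\frac{(\mathbb Ep(Z+W)-\mathbb Ep(W'))^2}{\|p\|^2}\Big\}.$$

*Proof.* By Cauchy–Schwarz, every function $g$ satisfies
$$|\mathbb E_Pg-\mathbb E_Qg|^2\le2h^2(P,Q)\,(\mathbb E_Pg^2+\mathbb E_Qg^2).\tag{5}$$
Both $r^2T_r$ and $r^2T_{r'}$ have mean at most $r$ and are sums of independent exponentials with rates at least $\frac12$. So their variances are at most $2S$. Since $|\log(1-w)+w|\le|w|^2$ for $|w|\le\frac12$, their centered moment generating functions obey
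$$|\log\varphi(z)|\le2S|z|^2\qquad(z\in\mathbb C,\ |z|\le\tfrac14).$$

If $\mathbb EZ>2K+1$, the means of the scaled times differ by some $m\ge K+1$. Apply (5) to the scaled time minus the midpoint of the two means. This gives $h^2\ge m^2/(8S+K^2+m^2)\ge c/S$.

Otherwise, let $V=r^2(T_{r'}-\mathbb ET_{r'})$, let $\varphi$ be its moment generating function, and put $\rho=\frac18\sqrt{\ell/S}$. Define
$$g(x)=\sum_{j\le\ell}\frac{p^{(j)}(0)}{2\pi i}\oint_{|z|=\rho}\frac{e^{zx}}{\varphi(z)z^{j+1}}\,dz.$$
Then $\mathbb Eg(V+u)=p(u)$ and $|g(x)|\le\|p\|\rho^{-\ell}e^{\rho|x|+2S\rho^2}$.

Each of $V+Z+W$ and $V+W'$ is a centered scaled decision time plus a variable in $[0,3K+1]$. Under either law, therefore,
$$\mathbb Eg^2\le2\|p\|^2\rho^{-2\ell}e^{12S\rho^2+2\rho(3K+1)}.$$
Now apply (5). ∎

### A.2 Hiding behind matched moments

Let $\mu,\mu'$ be the laws of $Z+W$ and $W'$, and set $\Lambda(u)=(\mu+\mu')((-\infty,u])$.

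**Lemma 3.** *Let $r'=S$ and $r=S-\gamma$, where $0<\gamma\le\gamma_0$ and $S$ is large in terms of $\gamma_0$. Let $1\le\ell\le S/4$. Suppose that $\mu-\mu'=\kappa^{(\ell)}$ as distributions, with $|\kappa(u)|\le A\Lambda(u)e^{-2u/5}$. Then*
$$h^2\le500A^2(108\ell/S)^\ell+\gamma^2e^{-2r}.$$
*If $W,W'\in[0,K]$ and the first $\ell-1$ moments of $\mu$ and $\mu'$ agree, the hypothesis holds with $A=C_{\gamma_0}e^{2K}(5/2)^\ell$.*

*Proof.* Squared Hellinger distance is subadditive over products. By (2), the choices contribute at most $\gamma^2e^{-2r}$.

For large $S$, the first exponential in $r^2T_S$ has a rate $\lambda\in[\frac12,\frac35]$, and the next $\lfloor S\rfloor$ have rates at most $6$. By (3), $r^2T_S$ is the sum of that first exponential, a Gamma variable with shape $\lfloor S\rfloor$ and rate $6$, and a remainder, all independent. Dropping the remainder can only increase the Hellinger distance.

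Let $e_\lambda$ be the exponential density. Write the Gamma density as $q^{*\ell}$, where $q$ is Gamma with shape $\lfloor S\rfloor/\ell>2$ and rate $6$. Direct integration gives
$$\int\frac{(q')^2}q=\frac{36}{\lfloor S\rfloor/\ell-2}\le\frac{108\ell}S.$$
The two remaining time densities $f_1,f_2$ satisfy
$$f_1-f_2=(q')^{*\ell}*(e_\lambda*\kappa),\qquad f_1+f_2=q^{*\ell}*w,$$
where $w=e_\lambda*(\mu+\mu')$. By Cauchy–Schwarz,
$$\int\frac{(v_1*v_2)^2}{w_1*w_2}\le\int\frac{v_1^2}{w_1}\int\frac{v_2^2}{w_2}$$
for nonnegative $w_1,w_2$. Applying this $\ell$ times gives
$$h^2(f_1,f_2)\le\int\frac{(f_1-f_2)^2}{f_1+f_2}\le\Big(\frac{108\ell}S\Big)^\ell\int\frac{(e_\lambda*\kappa)^2}w.$$
We have $w(u)\ge\frac12e^{-3u/5}\Lambda(u)$. Since $\Lambda$ is nondecreasing, we also have $|e_\lambda*\kappa|(u)\le5A\Lambda(u)e^{-2u/5}$. As $\Lambda\le2$, the last integral is at most $500A^2$.

For the final assertion, take
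$$\kappa(u)=\int_{v\le u}\frac{(u-v)^{\ell-1}}{(\ell-1)!}\,d(\mu-\mu')(v)=-\int_{v>u}\frac{(u-v)^{\ell-1}}{(\ell-1)!}\,d(\mu-\mu')(v).$$
The two expressions agree because the moments match. For $u\le K$, the first gives $|\kappa(u)|\le e^K\Lambda(u)$. For $u>K$, we have $\Lambda(u)\ge1$, and the second gives
$$|\kappa(u)|\le(5/2)^{\ell-1}e^{-2u/5}\,\mathbb Ee^{2(Z+W)/5}.$$
Lemma 1 bounds the expectation. ∎

### A.3 How many moments can be matched

**Lemma 4.** *Fix $\varepsilon$ and $\eta\in(0,1)$. There are $r_0,K_*,c>0$ with the following property. Let $K\ge K_*$, and let $Z$ be either $Z_\varepsilon$ or $Z_{r,r+\varepsilon}$ with $r\ge r_0$.*

1. *Some law on $[0,K]$ has the same moments as $Z$ up to order $(1-\eta)K/4$.*
2. *Some polynomial $p$ of degree at most $(1+\eta)K/4$ satisfies $\|p\|\le e^{CK}$, $p\le0$ on $[0,K]$, and $\mathbb Ep(Z+w)\ge c$ for all $w\ge0$.*

*Proof.* We use standard facts about the Laguerre polynomials $\mathsf L_j(x)=\sum_i\binom ji(-x)^i/i!$ [Sze75]. They are orthonormal for $e^{-x}dx$ on $(0,\infty)$, they satisfy $|\mathsf L_j(x)|\le e^{x/2}$ there, and
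$$x\mathsf L_j=-(j+1)\mathsf L_{j+1}+(2j+1)\mathsf L_j-j\mathsf L_{j-1}.\tag{6}$$

*Part 1.* Let $m=\lceil(1-\eta)K/8\rceil+1$. For a nonzero polynomial $q$ of degree less than $m$, put $F(a)=\int_0^\infty q^2e^{-au}du$. The first $m$ rows of the symmetric matrix in (6) have absolute sums below $4m$, so
$$-F'(a)=\int_0^\infty uq^2e^{-au}du\le\frac{4m}aF(a).\tag{7}$$
Hence $F(a)\le(b/a)^{4m}F(b)$ for $a<b$. Expanding $q$ in the $\mathsf L_j(au)$ also gives $q(u)^2\le am\,e^{au}F(a)$.

Choose $a<a'<\frac12<b$ with $\frac{1-\eta}2\log(b/a)<a'-a$. To do so, take $a$ near $\frac12$, and then $a'$ and $b$ much nearer. By Lemma 1,
$$\mathbb E[(Z-K)_+q(Z)^2]\le Cm(b/a)^{4m}e^{-(a'-a)K}F(b)=o(1)F(b)$$
as $K\to\infty$, uniformly in $q$ and $r$. By Lemma 1 and (7),
$$\mathbb E[(K-Z)_+q(Z)^2]\ge c\int_0^\infty(K-u)q^2e^{-bu}du\ge c(K-8m)F(b).$$
Thus, for large $K$, $\mathbb E[(K-Z)q(Z)^2]>0$ for every such $q$.

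The $m$-point Gauss quadrature of the law of $Z$ has positive nodes and weights, and matches $2m-1$ moments. Taking $q$ to vanish at all nodes but the largest shows that the largest node is below $K$.

*Part 2.* Let $m=\lfloor(1+\eta)K/8\rfloor-1$ and $K'=(1+\eta/2)K$. Choose $\beta\in(\frac12,1)$ with $\beta(1+\eta/2)<(1+\eta)/2$. Then choose $a<\frac12<b<\beta$ with
$$(\beta-b)(1+\eta/2)>\beta-a.\tag{8}$$
Set $q(u)=\mathsf L_m(\beta u)$ and $p(u)=(u-K)q(u)^2$. Since $\|q\|\le2^m$, Leibniz's rule gives $\|p\|\le e^{CK}$.

By (6), the $j$th moment of $x/m$ under $\mathsf L_m(x)^2e^{-x}dx$ tends to $\binom{2j}j$. So $x/m$ converges in law to the arcsine distribution on $[0,4]$. Since $\lim\beta K'/m<4$, we get $\int_{K'}^\infty q^2e^{-\beta u}du\ge c$ for large $K$.

For $0\le w\le K'$, Lemma 1 now gives
$$\mathbb Ep_+(Z+w)\ge ce^{bw}\int_{K'}^\infty q^2e^{-bu}du\ge ce^{bw}e^{(\beta-b)K'}.$$
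On $[0,K]$ we have $|p(u)|\le Ke^{(\beta-a)K}e^{au}$, so
$$\mathbb Ep_-(Z+w)\le CKe^{aw}e^{(\beta-a)K}.$$
By (8), the difference is at least $1$ for large $K$.

For $w>K'$, the coefficient of $\mathsf L_m(bv)$ in the expansion of $q(w+v)$ is $(\beta/b)^m\ge1$. Hence $\mathbb Ep(Z+w)\ge c\int_0^\infty q(w+v)^2e^{-bv}dv\ge c/b$. ∎

## B Proofs of the Asymptotic Rates

We use the following reduction in every lower bound on $h$. Fix $r_0\ge1$. If the interval between the two drifts meets $(-r_0,r_0)$, then (2) gives $h\ge\varepsilon/(4\cosh(r_0+1))$. By symmetry, it remains to treat $r_0\le r<r'\le S$.

### B.1 Proof of Theorem 1

**The thresholds.** Equation (4) forces $\gamma\le K$, so the least feasible $K$ exists by compactness whenever some $K$ is feasible. For $\gamma\ge\varepsilon$, the variable $Z_\gamma$ is $Z_\varepsilon$ plus an independent nonnegative variable. Lemma 4 therefore shows that $K_k<\infty$ and $K_k/k\to4$.

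The choice $W=0$, $W'=\varepsilon$ gives $K_1=\varepsilon$. For $k=2$ we need $3\varepsilon\le\operatorname{Var}W'\le K^2/4$. At $K=2\sqrt{3\varepsilon}$, (4) is solved by $\gamma=\varepsilon$, $W=K/2-\varepsilon$ and $W'$ uniform on $\{0,K\}$.

Let $\mathcal M_k(K)$ be the convex set of vectors of the first $k$ moments of laws on $[0,K]$. By the supporting hyperplane theorem, a law on its boundary is supported on the zeros of a nonzero polynomial of degree at most $k$ that is nonnegative on $[0,K]$. In particular, laws with densities are interior.

To prove strict monotonicity, take a solution of (4) of order $k+1$ at $K=K_{k+1}$. Suppose that $W'$ lies on the boundary of $\mathcal M_k(K)$. Form the monic polynomial with a double zero at each positive atom of $W'$, and a simple zero at $0$ if $0$ is an atom. Interior zeros of the supporting polynomial are at least double, so this new polynomial has degree at most $k+1$. It is nonnegative on $[0,\infty)$, with mean zero under $W'$ and positive mean under $Z_\gamma+W$. This contradicts (4).

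So $W'$ is interior. For $s<1$ near $1$, the first $k$ moments of $Z_\gamma/s+W$ then also lie in $\mathcal M_k(K)$. Multiplying by $s$ gives $K_k\le sK<K_{k+1}$.

**Lower bound on $N$.** Let $k\ge1$ and $K_k<\widetilde K<K$. Take a solution $(\gamma,W,W')$ at $K_k$, and add an independent uniform variable on $[0,\widetilde K-K_k]$ to both $W$ and $W'$. This preserves (4) and makes $W'$ interior to $\mathcal M_k(\widetilde K)$.

Put $r=S-\gamma$. By Lemma 1, for large $S$ the first $k$ moments of $Z_{r,S}+W$ are exactly those of a law on $[0,\widetilde K]$. The delays are admissible because $\widetilde K\le r^2\Delta$ for large $S$. Lemma 3 with $\ell=k+1$ gives $h^2\le CS^{-(k+1)}$. For $k=0$, use $\gamma=\varepsilon$ and $W=W'=0$.

**Upper bound on $N$.** We claim that there are $r_0,c>0$ such that
$$\max_{1\le j\le k+1}|\mathbb E(Z_{r,r'}+W)^j-\mathbb E(W')^j|\ge c$$
whenever $r\ge r_0$, $r'\ge r+\varepsilon$ and $W,W'\in[0,K]$.

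Otherwise, the maximum tends to zero along a sequence with $r\to\infty$. Parts 1 and 2 of Lemma 1, applied to the first moment, force $r'-r\le K+1$ eventually. Along a subsequence, $r'-r$ and the laws of $W,W'$ converge. The limit solves (4) of order $k+1$, contradicting $K<K_{k+1}$.

Lemma 2, with a monomial $p$ and $\ell=k+1$, now gives $h^2\ge cS^{-(k+1)}$. ∎

### B.2 Proof of Theorem 2

Let $K=S^2\Delta$ and fix $\eta\in(0,1)$. Since $K\to\infty$ and $S/K\to\infty$, the quantity $K\log(S/K)$ is $o(S)$, and it dominates both $K$ and $\log S$.

For the lower bound on $N$, take $r=S-\varepsilon$, $r'=S$ and $W=0$. Let $W'\in[0,r^2\Delta]$ be given by part 1 of Lemma 4. Lemma 3 applies with $\ell\sim(1-\eta)K/4$ and gives
$$1/N\le e^{CK}(\ell/S)^\ell+Ce^{-2S}.$$

For the upper bound, take any admissible pair with $r\ge r_0$, and let $p$ be given by part 2 of Lemma 4. Part 1 of Lemma 1 shows that $\mathbb Ep(Z_{r,r'}+W)\ge c$, while $\mathbb Ep(W')\le0$. Lemma 2 with $\ell=\lfloor(1+\eta)K/4\rfloor$ gives
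$$1/N\ge c\min\{1/S,\ e^{-CK}(\ell/S)^\ell\}.$$
Take logarithms in both bounds and let $\eta\to0$. ∎

### B.3 Proof of Theorem 3

**Part 1.** The bound $C\varepsilon^{-2}e^{2S}$ follows from (2). For the other bound, let $1\le r<r'\le S$ with $r'-r\ge\varepsilon$. Define
$$v=\sqrt{r'^2-r^2},\qquad\theta=\frac{\cosh v}{\cosh r'},\qquad B(s)=\frac{L_v(s)}{L_{r'}(-s)}=\prod_j\frac{1-s/\lambda_j(r')}{1+s/\lambda_j(v)}.$$
On $\operatorname{Re}s\ge-\frac12$, the $j$th factor has modulus at most $(2\omega_j+1)/(2\omega_j-1)$, because $\lambda_j(r')\ge\lambda_j(v)\ge\omega_j$. So $B$ is analytic and universally bounded there. On $\operatorname{Re}s=r^2/4$, the numbers $\lambda_j(r')-s$ and $\lambda_j(v)+s$ are conjugate. On that line,
$$|B(s)|=\prod_j\frac{\lambda_j(v)}{\lambda_j(r')}=\theta.$$

Define the real function
$$g(x)=\frac1{2\pi i}\int_{\operatorname{Re}s=r^2/4}\frac{e^{sx}B(s)}{s(1+s)}\,ds.$$
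Moving the contour to the right shows that $g=0$ on $(-\infty,0]$. Moving it to $\operatorname{Re}s=-\frac12$, past a pole of residue $1$, shows that $|g|\le C$ on $[0,\infty)$. Plancherel's theorem gives
$$\int g(x)^2e^{-r^2x/2}dx\le C\theta^2.\tag{9}$$
Let $E$ be an independent standard exponential. Fubini's theorem and Laplace inversion give
$$\mathbb Eg(x+T_{r'})=\mathbb P(T_v+E\le x).\tag{10}$$
The score $g(\widetilde T-\Delta)$ therefore has mean exactly zero under $r'$, for every delay law on $[0,\Delta]$.

Now take drift $r$, and put $A=\mathbb Ee^{-r^2(\Delta-D)/2}\ge e^{-S^2\Delta/2}$. By (3), with probability
$$\pi_1=1-\lambda_1(r)/\lambda_1(r')\ge\varepsilon/(4S),$$
the variable $Z/r^2$ contains an exponential summand of rate $\lambda=\lambda_1(r)$. The right side of (10) is nonnegative and nondecreasing. So the mean $m$ of the score satisfies
$$m\ge\pi_1\,\mathbb Ee^{-\lambda(\Delta-D)}\,\frac{L_v(\lambda)}{1+\lambda}\ge c\varepsilon S^{-3}\theta A.$$
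Here we used $\Delta\le1$ and $L_v(\lambda)=\cosh v/\cosh\sqrt{r'^2+\pi^2/4}\ge e^{-\pi/2}\theta$.

The density of $T_r$ is $\cosh(r)e^{-r^2t/2}f_0(t)$, and $f_0\le\omega_1$ by (1). By (9), the second moment of the score is $\sigma^2\le Ce^S\theta^2A$.

For the two time densities, write
$$f_1-f_2=2\sqrt{f_1}(\sqrt{f_1}-\sqrt{f_2})-(\sqrt{f_1}-\sqrt{f_2})^2.$$
Integrating against the score gives $m\le2\sigma h+Ch^2$. Since $\theta\ge e^{-S}$,
$$h^2\ge c\min\{m^2/\sigma^2,\ m\}\ge c\varepsilon^2S^{-6}e^{-S-S^2\Delta/2}.$$

**Part 2.** Take $r=S-\varepsilon$, $r'=S$, $D=0$ and $D'=\min\{Z/r^2,\Delta\}$. By (1),
$$\mathbb Ee^{Z/2}=\frac{\cosh r\,\cosh v}{\cosh S}\le e^{\sqrt{2S}}.$$
The two times can be coupled to agree unless $Z>r^2\Delta$. Markov's inequality and (2) give
$$h^2\le2e^{\sqrt{2S}-r^2\Delta/2}+Ce^{-2S}.$$

**Part 3.** Fix $S$ large and $\Delta>0$. Take $r=S-\varepsilon$, $r'=S$, $\ell=\lfloor S/2000\rfloor$ and $K=\min\{1,S^2\Delta/2\}$. For small $\varepsilon$ we have $K\le r^2\Delta$.

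Let $W$ have the uniform density $w_0$ on $[0,K]$, and write the density of $Z+W$ as $w_0+\xi$. Lemma 1 gives $\mathbb E[e^{2Z/5};Z>0]\le C\varepsilon$. Therefore
$$|\xi|\le C\varepsilon/K,\qquad\int e^{2u/5}|\xi(u)|\,du\le C\varepsilon,$$
with $C$ universal. Choose a smooth $\chi$ with values in $[0,1]$, equal to $0$ below $K/3$ and to $1$ above $2K/3$. Set
$$\kappa(u)=-\chi(u)\int_u^\infty\frac{(u-x)^{\ell-1}}{(\ell-1)!}\,\xi(x)\,dx.$$

The function $w_0+\xi-\kappa^{(\ell)}$ integrates to $1$. It equals $w_0+\xi$ below $K/3$, equals $w_0$ above $2K/3$, and is $1/K+O_{\ell,K}(\varepsilon)$ in between. For small $\varepsilon$ it is thus a probability density on $[0,K]$, which we take as the law of $W'$.

On the support of $\kappa$ we have $\Lambda\ge\mathbb P(Z=0)/3\ge\frac14$. Lemma 3 applies with $A=C\varepsilon(5/2)^\ell$ and gives
$$h^2\le C\varepsilon^2\big[(675\ell/S)^\ell+e^{-2S}\big]\le C\varepsilon^2e^{-S/2000}.\qquad∎$$

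## C Proofs of the Finite Sample Guarantees

**Upper bound in Theorem 4.** We use the Le Cam–Birgé testing theorem [LC86, Chapter 16]. Suppose that $\mathcal P_i,\mathcal Q_i$ are dominated convex sets of laws at squared Hellinger distance at least $\rho_i$. Then there is a test whose two error probabilities are at most $\prod_i(1-\rho_i/2)$, uniformly over product laws with factors in these sets.

The set $\{P_{r,G}:G\text{ on }[0,\Delta]\}$ is convex. Conditionally on the queries, a candidate $r$ therefore beats $r_o$ with probability at most $e^{-nd_n(r,r_o)/(2N)}$. A union bound gives
$$\mathbb P(\operatorname{crit}(r_o)>x)\le Me^{-nx/(2N)}.$$
If $\hat r\ne r_o$, one of them beats the other. Hence
$$d_n(\hat r,r_o)\le\max\{\operatorname{crit}(\hat r),\operatorname{crit}(r_o)\}=\operatorname{crit}(r_o).$$
By the Chernoff bound, the probability that some candidate has $\operatorname{err}_\varepsilon(r)>2x$ and $d_n(r,r_o)\le x$ is at most $Me^{-nx/4}$. Since $N\ge\frac12$, taking $x=8N\log(2M/\delta)/n$ proves the bound.

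**Lower bound in Theorem 4.** Choose admissible $(r,G)$ and $(r',G')$ with $h^2\le2/N$. Let $X=(J,U)$, where $U$ is uniform on $[0,1]$ and independent of $J$. Each value $J\in\{1,\dots,d\}$ has probability $q=\min\{1/d,N/(8n)\}$ and feature vector $e_J$. The remaining queries have feature vector zero and no delay. The class consists of the parameter vectors in $\{r,r'\}^d$, and each coordinate has the corresponding delay law $G$ or $G'$.

Changing one coordinate changes the law of the sample by at most $2nq/N\le\frac14$ in squared Hellinger distance, and hence by at most $\frac12$ in total variation. Assouad's argument gives expected error at least $dq/4$. The same argument applies to arbitrary outputs at accuracy $\varepsilon/2$, because no number is at distance less than $\varepsilon/2$ from both $r$ and $r'$.

To make the delays deterministic, split the range of $U$ into $L$ equal cells and draw one delay independently for each pair of $J$ and a cell. The resulting mixture is within $n^2/L$ in total variation of the experiment above. Let $L\to\infty$. ∎

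**Proof of Corollary 1.** For exact observations, the Kullback–Leibler divergence between drifts $r$ and $r'$ is
$$\tfrac12(r-r')^2\,\mathbb ET_r\le\tfrac12(r-r')^2.$$
Adding the same delay cannot increase it. By Pinsker's inequality, replacing $r_o$ by its nearest net point changes the law of the sample by at most $\sqrt n\,\eta/2\le\delta$ in total variation. Apply Theorem 4 to the net. The bound on $M$ for linear rewards is the volume bound for a ball in a normed space of dimension at most $d$. ∎
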